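# The approximability of adoption maximization under superlinear conformity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adoption maximization; Conformity; Competitive influence; Hardness of approximation

## Abstract

In the conformity-aware independent cascade (C-IC) model of Liu et al., a user adopts a product with probability proportional to the number of neighbors who recommend it, and adoption admits a $(1-1/e-\varepsilon)$-approximation. This paper studies how much of that guarantee survives when the probability is proportional to the $\alpha$-th power of this number. For $\alpha\le1$ the guarantee is unchanged. For a fixed rational $\alpha>1$, let $k$ be the number of seeds and
$$\theta(\alpha)=\lfloor\alpha\rfloor\,(1-1/\alpha)^{\lfloor\alpha\rfloor}.$$
We prove that no algorithm with running time $g(k)n^{O(1)}$ achieves ratio $k^{\theta(\alpha)-\varepsilon}$, assuming either that bounded-degree polynomial systems over $\mathbb F_2$ require exponential time or the Strongish Planted Clique Hypothesis. The hard networks are directed and have one competitor, whose seed set is much larger than $k$. We also give a randomized polynomial-time algorithm with ratio $O(k^{\theta(\alpha)})$ on all networks. Under either hypothesis the optimal exponent is therefore $1/2$ for $\alpha=2$, $8/9$ for $\alpha=3$, and asymptotic to $\alpha/e$.

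## 1. Introduction

Influence maximization (IM) seeks a few users who can start a large cascade in a social network [2]. Liu et al. [1] introduced the C-IC model for markets with competing products. Users forward every product they hear about and then adopt one, with probability proportional to how often they heard about it. Liu et al. proved that adoption is submodular and obtained a $(1-1/e-\varepsilon)$-approximation for the single adoption maximization (S-AM) problem.

**Challenge.** The proportional rule amounts to copying one random recommendation. In the study of cultural transmission, conformity means something stronger, namely a disproportionate preference for the majority [3]. A standard way to express this is to raise the counts to a power $\alpha>1$, as in Tullock's contest function [4].

This change destroys submodularity, which in cascade models often rules out any useful approximation. The C-IC model is unusual because a user's choice does not affect what she forwards. The nonlinearity acts once at each user and cannot compound along a path. A guarantee that depends only on the budget thus remains possible, and the question is how good it can be.

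**Contributions.** We answer this question for every fixed rational $\alpha>1$, under either of two complexity hypotheses stated in Section 3.2.

- We prove that ratio $k^{\theta(\alpha)-\varepsilon}$ is unattainable, even with one competitor and all influence probabilities equal to one. Under the hypothesis on polynomial systems, even $k^{\theta(\alpha)}/(\log k)^{C}$ is unattainable for some constant $C$.
- We give an anchored greedy algorithm with ratio $O(k^{\theta(\alpha)})$. This result is unconditional and applies to any sum of $\alpha$-th powers of monotone submodular functions that vanish on the empty set.

Section 2 reviews related work and Section 3 gives preliminaries. Section 4 defines the problem. Section 5 presents the lower bound, Section 6 presents the algorithm, and Section 7 concludes. The proofs are collected in the Appendix.

## 2. Related work

### 2.1. Competitive and non-submodular IM

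Lin and Lui [5] gave reverse sampling algorithms for a class of submodular competitive cascades. Goyal and Kearns [6] used Tullock functions to study equilibria of competitive contagion. Tong et al. [7] proved hardness for multiple cascades with general activation functions. Schoenebeck and Tao [8] proved polynomial-factor hardness for non-submodular contagions. In these models the nonlinear decision feeds back into the diffusion. We know of no published approximation bounds for C-IC with $\alpha>1$.

### 2.2. Nonlinear coverage objectives

Barman et al. [9] obtained tight constant ratios for concave functions of coverage counts. Chan et al. [10] approximated sparse PCA within $\sqrt k$ by enumerating one coordinate and optimizing a linear function. For $\alpha=2$, our algorithm is a submodular analogue of theirs.

### 2.3. Parameterized inapproximability

Dinur and Manurangsi [11] and Manurangsi [12] give each of $k$ provers a random part of a witness and test agreement on intersections. Our construction follows this framework. It needs two further properties: each test involves polynomially many provers, and a cheating solution must have $\lceil\alpha\rceil-1$ rare events occur before it obtains the full value of a test. The parameterized results in [11,12] assume Gap-ETH. Refutations of ETH have since been announced (see [13]), so we use neither ETH nor Gap-ETH.

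Several tools are borrowed. Processing a witness column by column follows Guruswami et al. [15], and the encoding of polynomial systems uses arithmetization [16]. Our symmetric matrices come from Blom's key distribution scheme [17], and we generate them by the share conversion idea of Cramer et al. [18]. Lemma 5.6 uses sprinkling from percolation theory [19]. Lemma 5.7 is an inequality of Talagrand's type [20], proved by his induction.

**Table 1.** Frequently used notations.

| Notation | Definition |
|---|---|
| $n,\ k$ | number of nodes, seed budget |
| $\alpha$ | conformity exponent, a fixed positive rational |
| $m,\ \beta$ | $\lceil\alpha\rceil-1$ and $1-1/\alpha$, for $\alpha>1$ |
| $\theta$ | $m\beta^m$, which equals $\theta(\alpha)$ |
| $f(S)$, OPT | adoption of a seed set, and its maximum over $\lvert S\rvert\le k$ |
| $\mu_p$ | law of a random set containing each element independently with probability $p$ |

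## 3. Preliminaries

### 3.1. Submodular functions

Throughout, a *submodular* function is also monotone and vanishes on $\emptyset$. Write $y(s\mid B)=y(B\cup\{s\})-y(B)$. Submodularity is preserved by non-negative sums, and by composition with a nondecreasing concave function that vanishes at $0$. The set $B$ chosen by $k$ greedy steps satisfies [21]
$$y(B)\ge(1-1/e)\max_{|S|\le k}y(S),\qquad y(s\mid B)\le y(B)/k\quad\text{for all }s.\tag{1}$$
An algorithm has *ratio* $R$ if, with probability at least $2/3$, it returns a feasible solution of value at least $\mathrm{OPT}/R$. We ignore the rounding of real powers.

### 3.2. Complexity hypotheses

Both hypotheses concern bounded-error randomized algorithms. Either one suffices for our lower bound, and we know of no refutation of either.

**Hypothesis A.** There are $\Delta\ge2$ and $\delta>0$ such that solvability of systems of degree-$\Delta$ equations in $N$ variables over $\mathbb F_2$ cannot be decided in time $2^{\delta N}$ times a polynomial in the input size.

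**Hypothesis B** (Strongish Planted Clique [14])**.** For some $\delta\in(0,1/2)$, no $n^{o(\log n)}$-time algorithm distinguishes $G(n,1/2)$ from $G(n,1/2)$ with a planted $\lceil n^\delta\rceil$-clique.

We use Hypothesis B only through [14, Theorem 2]. That theorem says that, under this hypothesis, no $g(K)n^{O(1)}$-time algorithm approximates Densest $K$-Subgraph within $o(K)$, even on graphs that contain a $K$-clique.

## 4. Problem definition

### 4.1. The C-IC model with a conformity exponent

We use the diffusion process of [1]. A directed graph has a probability on each edge, and each influence $I_j\in\mathcal I$ has a seed set. Seed sets may overlap. In each step, every newly active node tries once to activate each inactive out-neighbor, and on success passes on all influences it holds. Several in-neighbors may activate a node in the same step.

Let $x_j$ be the number of in-neighbors that passed $I_j$ to an activated node. At a seed, $x_j$ is $1$ if $I_j$ chose that seed and $0$ otherwise. The node adopts $I_i$ with probability
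$$x_i^\alpha\Big/\sum_j x_j^\alpha .$$
The model of [1] is the case $\alpha=1$.

**Definition 4.1** (S-AM($\alpha$))**.** Given the graph, the competitors' seed sets and $k$, find a set $S$ of at most $k$ seeds for $I_1$ that maximizes the expected number $f(S)$ of nodes adopting $I_1$.

**Example.** Let $\alpha=2$, and suppose a user receives ten recommendations for a competitor. One recommendation wins her with probability $1/101$, while two win her with probability $4/104$. The marginal gain increases.

### 4.2. Adoption under the model

A *live-edge graph* keeps each edge independently with its probability. It determines the diffusion for all seed sets.

**Lemma 4.1.** *Fix a live-edge graph and a node $v$. The probability that $v$ adopts $I_1$ equals $y(S)^\alpha$, where $y$ is submodular and computable in polynomial time.*

**Corollary 4.2.** *For $\alpha\le1$, $f$ is submodular and S-AM($\alpha$) has a $(1-1/e-\varepsilon)$-approximation.*

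From now on, $\alpha>1$.

## 5. Lower bound

**Theorem 5.1.** *Let $\varepsilon>0$ and let $g$ be any function.*

1. *Under Hypothesis A, there is a constant $C$ such that no $g(k)n^{O(1)}$-time algorithm for S-AM($\alpha$) has ratio $k^\theta/(\log k)^C$ for all large $k$.*
2. *Under Hypothesis B, no such algorithm has ratio $k^{\theta-\varepsilon}$ for all large $k$.*

*Both statements hold on directed acyclic networks with one competitor and all edge probabilities equal to one.*

### 5.1. List systems

**Definition 5.1.** A *list system* consists of a finite field $\mathbb F$ of characteristic two, matrices $M_j\in\mathbb F^{d\times D}$, and lists $\Lambda_j\subseteq\mathbb F^{d\times L}$, for $j\in[k]$. A matrix $W\in\mathbb F^{D\times L}$ *satisfies constraint $j$* if $M_jW\in\Lambda_j$. The system is *satisfiable* if some $W$ satisfies all $k$ constraints.

Fix an absolute integer $c_0\ge2$ such that every dimension $L$ has an efficiently constructible binary linear code of length at most $c_0L/2$ and relative distance at least $2/c_0$ [22].

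**Theorem 5.2.** *There is $C=C(\alpha)$ such that the following holds for all large $k$ and all $D\ge2c_0$. A satisfiable list system can be transformed, in time $g(k,D,d,|\mathbb F|)\,|\mathbb F|^{O(dL)}$, into an instance of the kind in Theorem 5.1 with budget $k$. From any feasible $S$ with*
$$f(S)\ge \mathrm{OPT}\cdot(D\log k)^C/k^\theta,$$
*a matrix satisfying at least $D$ constraints can be computed within the same time bound.*

In the construction and its analysis, $X\asymp Y$ means equality up to constant factors, and $X\lesssim Y$ means $X\le(D\log k)^{O(1)}Y$. The constants depend only on $\alpha$.

### 5.2. Labels

Append zero columns to the list elements so that $L\ge D^k$. Pad the code with zeros to the next length $L'$ divisible by $D^k$, and let $\Gamma$ be its $L\times L'$ generator matrix. Then $L'\le c_0L$. Expanding over an $\mathbb F_2$-basis shows that $x\Gamma$ has at least $L'/c_0$ nonzero entries for every nonzero $x\in\mathbb F^L$.

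Put $p=c_0/D$. Give each column $i\in[L']$ a set $R_i\subseteq[k]$ so that $R_i$ has law exactly $\mu_p$ for uniform $i$. Define subspaces of $\mathbb F^D$ by
$$K_{j,i}=\begin{cases}\{0\}&j\in R_i,\\ \ker M_j&j\notin R_i,\end{cases}\qquad K_{R,i}=\sum_{j\in R}K_{j,i}.$$
The *trace* of $Y\in\mathbb F^{D\times L'}$ on a nonempty set $R\subseteq[k]$ is $Y|_R=(Y_i+K_{R,i})_{i\in[L']}$, where $Y_i$ is column $i$. There are at most $|\mathbb F|^{(d+c_0)L'}$ traces on each $R$.

A *label* is a pair $a=(j,Y|_{\{j\}})$ such that $M_jY=X\Gamma$ for some $X\in\Lambda_j$. It determines its *index* $j(a)=j$, its list element $X(a)=X$, and the trace $a|_R=Y|_R$ for every $R\ni j$. Two labels with indices in $R$ *agree on $R$* if their traces on $R$ coincide. This is an equivalence relation, and agreement on $R$ implies agreement on every superset of $R$.

A set of labels is *decodable* if it contains $D$ labels with distinct indices such that a single $W$ satisfies $M_{j(a)}W=X(a)$ for all of them.

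### 5.3. Tests and the network

Set $\rho=1/\lceil k^{\beta^m}\rceil$ and $r=\lceil\rho k\rceil$. For $2\le u\le m$, let $Q_u$ be a power of two in $[k^{\gamma_u},2k^{\gamma_u}]$, where
$$\gamma_u=\beta^{u-1}(1-\beta)^2\quad(u<m),\qquad \gamma_m=\beta^{m-1}(1-\beta).$$
For $1\le s\le m$, put
$$G_s=\prod_{u=s+1}^mQ_u^{\,u-s},\qquad N_s=\prod_{u=s+1}^mQ_u^{\binom{u-s+1}2}.$$

**Lemma 5.3.** *We have $\rho^m\asymp k^{-\theta}$, $\ \rho^sN_sG_s^{-\alpha}\asymp\rho^m$ for $1\le s\le m$, and $rN_1\asymp r^\alpha\rho^m$.*

For a subspace $P\subseteq\mathbb F_Q^u$, let $\mathrm{Sym}(P)$ be the space of symmetric $u\times u$ matrices that annihilate $P$. A *test* consists of the following random choices, each made with fresh randomness.

1. A set $T\subseteq[k]$ with law $\mu_\rho$.
2. A fingerprint $\chi$. For each $R$, encode the traces on $R$ injectively in a binary field of size $|\mathbb F|^{O(dL)}$, chosen to be at least $2^{2k}$. Then $\chi$ multiplies by one uniform field element and keeps the first $2k$ bits.
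3. A uniform vector $v_{u,j}\in\mathbb F_{Q_u}^u$ for each $2\le u\le m$ and $j\in[k]$.
4. A uniform matrix $H_{u,A,z}\in\mathrm{Sym}(P_{u,A})$ for each such $u$, each $A\subseteq[k]$ with $1\le|A|<u$, and each $z\in\{0,1\}^{2k}$. Here $P_{u,A}$ is a subspace of dimension exactly $|A|$ that contains the vectors $v_{u,j}$ with $j\in A$. It is chosen as a function of these vectors alone.

We regard the tests as a finite multiset $\mathcal T$ with the uniform distribution. For a label $a$ with $j(a)\in T$, define
$$B_u(a)=\sum_{\substack{A\subseteq T\setminus\{j(a)\}\\ 1\le|A|<u}}H_{u,A,\chi(a|_{T\setminus A})}.$$
A *cell* of a test is a tuple $e=(z,E_2,\dots,E_m)$, where $z\in\{0,1\}^{2k}$ and $E_u$ is a symmetric $u\times u$ matrix over $\mathbb F_{Q_u}$. The label $a$ *reaches* $e$ if
$$j(a)\in T,\qquad \chi(a|_T)=z,\qquad (E_u-B_u(a))\,v_{u,j(a)}=0\ \text{ for all }u.$$
When $\alpha\le2$ there are no matrices. For a set $U$ of labels, let $c_U(e)$ be the number of distinct indices among the labels of $U$ that reach $e$.

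The network has one node per label, and a separate gadget for each cell of each test. A gadget contains:

- $k$ relay nodes, numbered by $[k]$;
- one seed of the competitor, pointing to $r$ further relay nodes;
- $\lceil r^\alpha\rceil$ consumers, each with an edge from all $k+r$ relays.

A label $a$ points to relay $j(a)$ in the gadget of every cell it reaches. All edge probabilities are one. If $I_1$ seeds a set $U$ of labels, each consumer of $e$ adopts it with probability $c_U(e)^\alpha/(c_U(e)^\alpha+r^\alpha)$.

**Example.** For $\alpha=3$ we have $\rho\asymp k^{-4/9}$, $r\asymp k^{5/9}$ and $Q_2\asymp k^{2/9}$. A satisfying matrix earns about $r^3\asymp k^{15/9}$ per test. For a non-decodable seed set, the analysis produces the three terms $rQ_2$, $\rho Q_2(r/Q_2)^3$ and $\rho^2r^3$. The parameters make each of them about $k^{7/9}$, which leaves a gap of $k^{8/9}$.

### 5.4. Analysis

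**Lemma 5.4.** *If the list system is satisfiable, then $\mathrm{OPT}=\Omega(|\mathcal T|\,r^\alpha)$.*

Put $\eta=1/(c_0D^2)$, $\ell=\lfloor2\eta^{-1}\log_2k\rfloor+1$ and $q=p/\ell$. Note that $\ell\lesssim1$ and $1/q\lesssim1$.

**Lemma 5.5.** *In a non-decodable set, any $D$ labels with distinct indices include two, $b$ and $b'$, that disagree on $R\cup\{j(b),j(b')\}$ with probability at least $\eta$ over $R\sim\mu_p$.*

For a label $a$ in a set $Z$, the *cluster* $\mathrm{Cl}_Z(a,R)$ consists of the labels of $Z$ that have index in $R\cup\{j(a)\}$ and agree with $a$ on that set. It grows with $Z$ and with $R$. We call $a$ *crowded in $Z$ at $R$* if its cluster has at least $D$ distinct indices.

**Lemma 5.6.** *A non-decodable set of at most $k$ labels can be partitioned into at most $\ell$ layers so that every label is crowded in its own layer with probability at most $1/2$ over $R\sim\mu_q$.*

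The next lemma lets us break up a large cluster by deleting a few indices from $T$.

**Lemma 5.7.** *Let $\mathcal D$ be a nonempty down-closed family of subsets of a finite set, and let $\mathrm{dist}(T)=\min\{|A|:T\setminus A\in\mathcal D\}$. For $0<\rho\le q<1$,*
$$\mathbb E_{T\sim\mu_\rho}\,(q/\rho)^{\mathrm{dist}(T)}\le1/\mu_q(\mathcal D).$$

Each such deletion gives a label a matrix $H_{u,A,z}$ that few other indices use. The following count measures the effect of that matrix.

**Lemma 5.8.** *Let $P\subseteq\mathbb F_Q^u$ have dimension $s$. For a symmetric matrix $E$, let $\pi_P(E)=\Pr[(E-H)v=0]$, where $H\in\mathrm{Sym}(P)$ and $v\in\mathbb F_Q^u$ are independent and uniform. For every integer $t\ge u$,*
$$\sum_E\pi_P(E)^t\le2^{t+2}(u+1)\,Q^{\binom{u-s+1}2-(u-s)t}.$$

**Lemma 5.9.** *If $|S|\le k$ and the set of labels in $S$ is not decodable, then $f(S)\lesssim|\mathcal T|\,r^\alpha\rho^m$.*

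## 6. Anchored greedy algorithm

Sample live-edge graphs, and collect the functions from Lemma 4.1 in a vector $y(S)$, with one coordinate per sample and node. The empirical adoption is proportional to $\Phi(S)=\|y(S)\|_\alpha^\alpha$. Products and powers of vectors are taken coordinatewise.

Algorithm 1 enumerates sequences $\sigma$ of at most $m$ nodes, called *anchors*. The weight vector $u_\sigma$ favors users on whom all the anchors have a large marginal effect.

**Algorithm 1** Anchored-Greedy

*Input:* the vector $y$ and the budget $k$. *Output:* a seed set.

1. Start from $B=\emptyset$ and, $k$ times, add a node $s$ maximizing $\|y(s\mid B)\|_\alpha$. Call the result $B_\emptyset$.
2. Set $u_{(s)}=y(s\mid B_\emptyset)$ for every node $s$.
3. For $l=1,\dots,m-1$ and every sequence $\sigma$ of length $l$:
   - let $B_\sigma$ be the greedy solution for $S\mapsto\langle u_\sigma^{\alpha-1},y(S)\rangle$;
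   - set $u_{(\sigma,s)}=u_\sigma^\beta\,y(s\mid B_\sigma)^{1-\beta}$ for every node $s$.
4. For every $\sigma$ of length $m$, let $B_\sigma$ be the greedy solution for $S\mapsto\langle u_\sigma^m,y(S)^{\alpha-m}\rangle$.
5. Return the set $B_\sigma$, over all lengths $0,\dots,m$, with the largest $\Phi$.

The objective in Step 4 is submodular because $0<\alpha-m\le1$. Let $\Phi^+$ be the value of the output.

**Lemma 6.1.** *If $\sigma$ has length $l\in[m]$, then $\|u_\sigma\|_\alpha\le k^{-(1-\beta^l)}(\Phi^+)^{1/\alpha}$.*

**Lemma 6.2.** *For every set $S$, coordinatewise,*
$$8^{-\alpha}y(S)^\alpha\le y(B_\emptyset)^\alpha+\sum_{l=1}^{m-1}\sum_{\sigma\in S^l}u_\sigma^l\,y(B_\sigma)^{\alpha-l}+\sum_{\sigma\in S^m}u_\sigma^m\,y(S)^{\alpha-m}.$$

**Theorem 6.3.** *For every vector $y$ of submodular functions,*
$$\max_{|S|\le k}\Phi(S)\le8^\alpha(m+2)\,k^\theta\,\Phi^+ .$$
*Consequently, S-AM($\alpha$) has a randomized polynomial-time algorithm with ratio $O(k^\theta)$.*

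## 7. Conclusion

Under Hypothesis A or B, the proportional rule of Liu et al. is the steepest power rule that allows a constant ratio. For each rational $\alpha>1$, the optimal exponent of the budget is $\lfloor\alpha\rfloor(1-1/\alpha)^{\lfloor\alpha\rfloor}$. We have not derived this lower bound from $\mathrm P\ne\mathrm{NP}$ or $\mathrm{FPT}\ne\mathrm W[1]$. It also does not cover undirected networks or competitors with small budgets. The algorithm enumerates about $n^m$ sequences, and we make no claim about its practical speed.

## Appendix

**Proof of Lemma 4.1.** Distances are taken in the live-edge graph. By induction on $t$, a node at distance $t$ from the union of all seed sets is activated at time $t$, and it holds exactly the influences whose seed sets are at distance $t$ from it.

Let $t_0$ be the distance from the competitors' seeds to $v$, and let $V_0$ be the set of nodes whose distance to $v$ is less than $t_0$. If $S$ meets $V_0$, then $v$ adopts $I_1$ with probability one. For $t_0=\infty$, take $y(S)=\min(1,|S\cap V_0|)$.

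Suppose that $1\le t_0<\infty$ and $S\cap V_0=\emptyset$. Then $x_j$ is the number of live in-neighbors of $v$ at distance $t_0-1$ from the seed set of $I_j$. Hence $\tau=\sum_{j\ne1}x_j^\alpha>0$ does not depend on $S$. Moreover, $x_1$ equals the coverage function $x(S)=|\bigcup_{s\in S}N(s)|$, where $N(s)$ is the set of live in-neighbors of $v$ at distance $t_0-1$ from $s$. For $t_0=0$, the same holds with $x(S)=|S\cap\{v\}|$.

The function $\psi(x)=x(x^\alpha+\tau)^{-1/\alpha}$ is less than one. Its derivative $\tau(x^\alpha+\tau)^{-1-1/\alpha}$ is positive and decreasing. Thus $y(S)=\min\{1,\psi(x(S))+|S\cap V_0|\}$ has the required properties. □

**Proof of Corollary 4.2.** The map $y\mapsto y^\alpha$ is concave, so $f$ is submodular. Apply (1) to a sample average, as in the proof of Theorem 6.3. □

**Proof of Theorem 5.1.** We apply Theorem 5.2.

*Part 1.* Take a degree-$\Delta$ system in $N$ variables. Replacing it by $2N$ random linear combinations of its equations preserves the solution set with probability at least $1-2^{-N}$. Add the equations $x_i^2=x_i$, so that solutions over extension fields are Boolean.

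Fix a large constant $k$ and a binary field with $k\le|\mathbb F|\le2k$. Put $b=\lceil(\log_2k)^2\rceil$ and $L=\lceil3N/b\rceil$, and choose $\Xi\subseteq\mathbb F$ of size $b$. After padding, the variables form blocks $x_i\in\mathbb F^L$ and the equations form groups of size $L$, both indexed by $\Xi$. A monomial involves at most $\Delta$ blocks, so group $\nu$ can be written as
$$\sum_{\lambda\in\Xi^\Delta}\Psi(\lambda,\nu;x_{\lambda_1},\dots,x_{\lambda_\Delta})=0,$$
where $\Psi$ is $\mathbb F^L$-valued and has degree at most $\Delta$ in the blocks. Interpolate $\Psi$ to a polynomial of degree less than $b$ in each of $\lambda_1,\dots,\lambda_\Delta,\nu$.

Put $h=(\Delta+1)b$. A *witness* is a pair of $\mathbb F^L$-valued polynomials. The first is a univariate $x(\cdot)$ of degree less than $b$. The second is $\Pi(\lambda,\nu)$, with individual degrees less than $h$, such that $\sum_{\lambda\in\Xi^\Delta}\Pi(\lambda,\nu)=0$ for all $\nu\in\Xi$. Each of the $L$ coordinates ranges over the same vector space, of dimension at most $D=b+h^{\Delta+1}$. Witnesses are therefore parametrized linearly by matrices $W\in\mathbb F^{D\times L}$.

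For $k$ distinct values $\xi\in\mathbb F$, impose the constraint
$$\Pi(\lambda,\nu)=\Psi(\lambda,\nu;x(\lambda_1),\dots,x(\lambda_\Delta))\tag{A.1}$$
at $(\lambda,\nu)=(\xi,\xi^h,\dots,\xi^{h^\Delta})$. Each constraint reads $d=\Delta+1$ linear combinations of the rows of $W$, so this is a list system. A solution of the equations makes it satisfiable, by interpolation.

Conversely, the substitution maps distinct monomials of individual degrees less than $h$ to distinct powers of $\xi$ below $D$. A witness satisfying $D$ constraints therefore satisfies (A.1) identically, and then $(x(i))_{i\in\Xi}$ solves the equations.

Here $D=(\log k)^{O(\Delta)}$. For a suitable $C$, an algorithm with ratio $k^\theta/(\log k)^C$ would thus find a solution, when one exists, in time $|\mathbb F|^{O(dL)}=2^{O(\Delta N/\log k)}$, up to polynomial factors and a factor depending on $k$. Solutions can be verified, so a large constant $k$ contradicts Hypothesis A.

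*Part 2.* Take an $n$-vertex graph with a $K$-clique, where $K$ is large. Color its vertices randomly from $[K]$ as in [23]. The clique receives all colors with probability at least $K^{-K}$, so $O(K^K)$ repetitions suffice. The first $K$ rows of a binary matrix $W$ with $L=\lceil\log_2n\rceil$ columns will name vertices. Call a pair $\{i,i'\}$ *valid* if rows $i$ and $i'$ name adjacent vertices of colors $i$ and $i'$.

Fix a large constant $t$, and put $k=\lfloor K^{t/2}\rfloor$ and $D=K^2$. Choose $k$ sequences of $t$ pairs such that every set containing at most a $K^{-1/2}$ fraction of the pairs fully contains fewer than $D$ of the sequences. A random choice fails with probability at most $2^{K^2}/D!<1$, so exhaustive search finds one in time depending only on $K$.

Constraint $j$ requires all pairs in sequence $j$ to be valid. This is a list system with $d=2t$ and $|\mathbb F|^{dL}=n^{O(t)}$. For large enough $t$, we have $(D\log k)^C\le k^\varepsilon$. An algorithm with ratio $k^{\theta-\varepsilon}$ would then find a matrix satisfying $D$ constraints, and hence at most $K$ vertices spanning more than $K^{-1/2}\binom K2$ edges. This contradicts [14, Theorem 2]. □

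**Proof of Theorem 5.2.** The numbers of labels and fingerprints are $|\mathbb F|^{O(dL)}$, up to a factor depending on $k,D,d,|\mathbb F|$. The other choices in a test, the number of its cells, and the gadget size depend only on $k$. This gives the time bound.

By Lemmas 5.3, 5.4 and 5.9, a feasible set whose labels are not decodable has $f(S)\lesssim k^{-\theta}\,\mathrm{OPT}$. For large enough $C$, the labels of the given set are therefore decodable. Try all subsets of $D$ of them and solve the linear equations for $W$. □

**Proof of Lemma 5.3.** The first claim is immediate. Downward induction gives $\sum_{u\ge i}\gamma_u=\beta^{i-1}-\beta^i$ for $2\le i\le m$. Summing over $i>s$ yields $G_s\asymp k^{\beta^s-\beta^m}$. Since $N_s=\prod_{i=s}^{m-1}G_i$,
$$N_s\asymp k^{\alpha(\beta^s-\beta^m)-(m-s)\beta^m}\asymp G_s^\alpha\rho^{m-s}.$$
Finally, $G_1^\alpha\asymp k^{\alpha-1}\rho^\alpha\asymp r^{\alpha-1}\rho$, which gives the last claim. □

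**Proof of Lemma 5.4.** Let $W$ satisfy all constraints, put $Y=W\Gamma$, and seed the labels $a_j=(j,Y|_{\{j\}})$. In a test with $T\ne\emptyset$, consider the cell with
$$z=\chi(Y|_T),\qquad E_u=\sum_{A\subsetneq T,\ 1\le|A|<u}H_{u,A,\chi(Y|_{T\setminus A})}.$$
For $j\in T$, the difference $E_u-B_u(a_j)$ consists of the terms with $j\in A$, and these annihilate $v_{u,j}$. So $|T|$ indices reach the cell. For large $k$, Chebyshev's inequality gives $\Pr[|T|\ge r/2]\ge1/2$. In that event, each of the cell's $\lceil r^\alpha\rceil$ consumers adopts $I_1$ with probability at least $1/(1+2^\alpha)$. □

**Proof of Lemma 5.5.** Choose a representing matrix $Y^a$ for each of the $D$ labels. Call column $i$ a *conflict* for $b,b'$ if $Y^b_i-Y^{b'}_i\notin K_{j(b),i}+K_{j(b'),i}$. Since $K_{R_i,i}=\{0\}$, the two labels then disagree on $R_i\cup\{j(b),j(b')\}$. It suffices to find a pair for which at least an $\eta$ fraction of the columns are conflicts.

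Suppose there is none. Discard every column that is a conflict for some pair, or whose set $R_i$ misses all $D$ indices. The discarded fraction is less than
$$D^2\eta/2+(1-p)^D\le1/(2c_0)+e^{-c_0}\le1/c_0.$$
For a remaining column $i$, choose a label $b$ with $j(b)\in R_i$. Every one of the $D$ labels $a$ then satisfies $Y^a_i-Y^b_i\in\ker M_{j(a)}$.

Stack the matrices $M_{j(a)}$ into $M$, and the list elements $X(a)$ into $X$. Each remaining column of $X\Gamma$ lies in the column space of $M$. If a row vector $w$ satisfies $wM=0$, the codeword $wX\Gamma$ therefore has fewer than $L'/c_0$ nonzero entries, and so $wX=0$. It follows that $X=MW$ for some $W$, contradicting non-decodability. □

**Proof of Lemma 5.6.** Let $U_0=U$ be the given set. Let $U_{i+1}$ consist of the labels of $U_i$ that are crowded in $U_i$ with probability greater than $1/2$ under $\mu_q$. The layers $U_i\setminus U_{i+1}$ have the required property, so it remains to show that $U_\ell=\emptyset$.

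Let $T_1,\dots,T_\ell$ be independent with law $\mu_q$, and write $T_{\le i}=T_1\cup\dots\cup T_i$. We claim that
$$\mathbb E\log_2|\mathrm{Cl}_U(a,T_{\le i})|\ge i\eta/2\qquad\text{for }a\in U_i,\ 0\le i\le\ell.\tag{A.2}$$
The case $i=0$ is trivial. Let $a\in U_{i+1}$ and condition on $T_{i+1}$. By monotonicity and induction, the conditional expectation at step $i+1$ is always at least $i\eta/2$.

With probability greater than $1/2$, the label $a$ is crowded in $U_i$ at $T_{i+1}$. In that case, choose $b,b'\in\mathrm{Cl}_{U_i}(a,T_{i+1})$ by Lemma 5.5, using only $T_{i+1}$. By transitivity of agreement, both $\mathrm{Cl}_U(b,T_{\le i})$ and $\mathrm{Cl}_U(b',T_{\le i})$ lie in $\mathrm{Cl}_U(a,T_{\le i+1})$.

These two clusters are disjoint whenever $b$ and $b'$ disagree on $T_{\le i}\cup\{j(b),j(b')\}$. Disagreement is a decreasing event and $T_{\le i}$ has density at most $p$, so this has probability at least $\eta$.

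The logarithm of the size of a union of two nonempty sets is at least the average of their logarithms. If the sets are disjoint, it exceeds that average by at least one. In the crowded case, the conditional expectation is therefore at least $i\eta/2+\eta$. This proves (A.2). Clusters have size at most $k$ and $\ell\eta/2>\log_2k$, so $U_\ell=\emptyset$. □

**Proof of Lemma 5.7.** Induct on the ground set, the empty case being trivial. Put $z=q/\rho$ and fix an element. Let $\mathcal D_0\supseteq\mathcal D_1$ be the sections of $\mathcal D$ without and with that element. Write their $\mu_q$-measures as $w$ and $tw$, where $0\le t\le1$.

If $T$ contains the element, we may either keep it or delete it. By induction, the expectation is at most
$$\frac{1-\rho+\rho\min(1/t,z)}{w}.$$
Since $\min(1/t,z)-1\le z(1-t)$, this is at most
$$\frac{1+q(1-t)}{w}\le\frac1{w(1-q(1-t))}=\frac1{\mu_q(\mathcal D)}.\qquad\square$$

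**Proof of Lemma 5.8.** View the matrices as symmetric bilinear forms, and let $\kappa=\dim E(P)$. The event $(E-H)v=0$ forces $v\perp E(P)$, which has probability $Q^{-\kappa}$.

For fixed $v\notin P$, the vector $Hv$ is uniform in $P^\perp$, as a basis containing $v$ and a basis of $P$ shows. The event then has conditional probability at most $Q^{-(u-s)}$. For $v\in P$, the event requires $Ev=0$, and such vectors have total probability $Q^{s-\kappa-u}$. Hence $\pi_P(E)\le2Q^{-(u-s)-\kappa}$.

For given $\kappa$, there are at most $4Q^{\kappa(s-\kappa)}$ choices of $P\cap\ker E$. In an adapted basis, each choice leaves $\binom{\kappa+1}2+\kappa(u-s)+\binom{u-s+1}2$ free entries. So there are at most $4Q^{\kappa u+\binom{u-s+1}2}$ such forms. Sum over $0\le\kappa\le s$ and use $t\ge u$. □

**Proof of Lemma 5.9.** Let $U$ be the set of labels in $S$. The label nodes and the gadgets that contain a seed of $S$ contribute $O(k^{\alpha+1})$ to $f(S)$. This is within the claimed bound, since $|\mathcal T|\ge2^k$ and $r^\alpha\rho^m\asymp rN_1\ge1$. Gadgets have no outgoing edges, so every other gadget contributes at most $c_U(e)+2c_U(e)^\alpha$. It suffices to prove, for a random test, that
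$$\mathbb E\sum_ec_U(e)^\alpha\lesssim r^\alpha\rho^m.\tag{A.3}$$

*(1) First moment.* The symmetric matrices annihilating a vector $v\in\mathbb F_Q^u$ number $Q^{\binom u2}$ if $v\ne0$, and $Q^{\binom u2+u}$ if $v=0$. Given $T$ and $\chi$, a label with index in $T$ therefore reaches at most $2^mN_1$ cells in expectation. By Lemma 5.3,
$$\mathbb E\sum_ec_U(e)\le2^mN_1\rho k\lesssim r^\alpha\rho^m.\tag{A.4}$$

*(2) Exceptional tests.* Let $n_j$ be the number of labels in $U$ with index $j$. Call $j$ *heavy* if $n_j>r$, and *light* otherwise. Call $(T,\chi)$ *good* if both of the following hold:

- for every $R$, distinct traces on $R$ of labels in $U$ have distinct fingerprints;
- the load $\sum_{j\in T}\min(1,n_j/r)$ is at most $\alpha\ln k$.

The first condition fails with probability at most $k^22^k2^{-2k}$. The load is a sum of independent $[0,1]$-valued variables with total mean at most one, so its exponential has mean at most $e^2$. The second condition therefore fails with probability at most $e^2k^{-\alpha}$.

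Since $c_U(e)\le k$, Step (1) gives $\mathbb E[\sum_ec_U(e)^\alpha\mid T,\chi]\le2^mN_1k^\alpha$ for every $(T,\chi)$. The pairs that are not good thus contribute $O(N_1)$ to (A.3).

*(3) Depth.* Take the layers from Lemma 5.6. Let $a$ lie in layer $Z$, with $j(a)\in T$. Choose a smallest set $A_a\subseteq T\setminus\{j(a)\}$ such that $a$ is not crowded in $Z$ at $T\setminus A_a$, as a function of $T$ alone. The *depth* of $a$ is $\min(|A_a|,m)$.

Apply Lemma 5.7 and Markov's inequality to the subsets of $[k]\setminus\{j(a)\}$ at which $a$ is not crowded in $Z$. For $s\le m$ this gives
$$\Pr[j(a)\in T,\ \mathrm{depth}(a)\ge s]\le2\rho(\rho/q)^s\lesssim\rho^{s+1}.\tag{A.5}$$
If $\rho>q$, the first inequality holds trivially.

Now fix a good pair $(T,\chi)$. The set $T$ has at most $\alpha\ln k$ heavy indices, and at most $\alpha r\ln k$ labels of $U$ have a light index in $T$. Partition the latter labels into classes $J=J_{Z,s}$ by layer and depth.

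Put $c_1=2(m+1)^2(D+m)$. Let $\bar c_J(e)=c_J(e)$ if $c_J(e)\ge c_1$, and $\bar c_J(e)=0$ otherwise. There are at most $\ell(m+1)$ classes and $c_U(e)\le\alpha\ln k+\sum_Jc_J(e)$, so
$$c_U(e)^\alpha\lesssim c_U(e)+\sum_J\bar c_J(e)^\alpha.\tag{A.6}$$
Labels reaching the same cell agree on $T$. A class of depth zero therefore has $c_J(e)<D$ and contributes nothing to the last sum.

*(4) Free tuples.* Fix $J=J_{Z,s}$ with $1\le s\le m$. For $s<m$, let $F(a)$ consist of $A_a$ and the indices occurring in $\mathrm{Cl}_Z(a,T\setminus A_a)$. For $s=m$, let $F(a)=\{j(a)\}$. In both cases $j(a)\in F(a)$ and $|F(a)|\le D+m$.

Let $t\in\{m,m+1\}$. Call $(a_1,\dots,a_t)\in J^t$ *free* if $j(a_{i'})\notin F(a_i)$ whenever $i\ne i'$. Suppose $c_J(e)\ge c_1$, and select one label of $J$ reaching $e$ for each index that has one. A uniform $t$-tuple of the selected labels fails to be free with probability at most $t^2(D+m)/c_1\le1/2$. Hence $\bar c_J(e)^t$ is at most twice the number of free tuples whose members all reach $e$.

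*(5) Cells reached by a free tuple.* We claim that the expected number of cells reached by all members of a fixed free tuple is $O(N_sG_s^{-t})$. There is at most one choice of $z$, and different values of $u$ use independent randomness. So fix $u$ and write $v_i=v_{u,j(a_i)}$.

If $u>s$, then $s<m$ and $|A_{a_i}|=s$. Let $H_i$ be the term of $B_u(a_i)$ with $A=A_{a_i}$, and let $P_i=P_{u,A_{a_i}}$. The variable $H_i$ does not occur in $B_u(a_{i'})$ for $i'\ne i$. Otherwise $a_{i'}$ would have its index in $T\setminus A_{a_i}$ and the same fingerprint there as $a_i$. It would then lie in $\mathrm{Cl}_Z(a_i,T\setminus A_{a_i})$, contrary to freeness. If $u\le s$, set $P_i=\mathbb F_{Q_u}^u$ and $H_i=0$.

Condition on all the vectors, and on all the matrices other than $H_1,\dots,H_t$. The requirements on $E_u$ become a linear system
$$(E_u-H_i)v_i=\text{a fixed vector},\qquad i=1,\dots,t,$$
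in the unknowns $E_u,H_1,\dots,H_t$. It has at most as many solutions as its homogeneous version. The expected number of admissible $E_u$ is therefore at most $\sum_E\prod_i\Pr_{H_i}[(E-H_i)v_i=0]$.

By freeness, the $v_i$ are independent, uniform, and independent of all the $P_i$. Averaging over them gives $\sum_E\prod_i\pi_{P_i}(E)$. Since $t\ge m\ge u$, Hölder's inequality and Lemma 5.8 bound this sum by $O\big(Q_u^{\binom{u-s+1}2-(u-s)t}\big)$ if $u>s$, and by $O(1)$ if $u\le s$. Multiplying over $u$ proves the claim.

*(6) Interpolation.* Steps (4) and (5) give
$$\mathbb E\Big[\sum_e\bar c_J(e)^t\ \Big|\ T,\chi\Big]=O\big(N_s(|J|/G_s)^t\big)$$
for $t=m$ and $t=m+1$. By Hölder's inequality, the same bound holds for $t=\alpha$.

On good pairs we have $|J|\le\alpha r\ln k$, and (A.5) gives $\mathbb E|J|\lesssim r\rho^s$. By Lemma 5.3, each class therefore contributes
$$\lesssim N_sG_s^{-\alpha}\,r^\alpha\rho^s\asymp r^\alpha\rho^m .$$
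Together with (A.4) and (A.6), this proves (A.3). □

**Proof of Lemma 6.1.** By submodularity, each marginal vector chosen in Step 1 has norm at least $\|y(s\mid B_\emptyset)\|_\alpha$, for every $s$. These $k$ non-negative vectors sum to $y(B_\emptyset)$. Since $x\mapsto x^\alpha$ is superadditive, $k\|u_{(s)}\|_\alpha^\alpha\le\Phi^+$. This is the case $l=1$.

For the induction step, (1) and Hölder's inequality give
$$\|u_{(\sigma,s)}\|_\alpha^\alpha=\langle u_\sigma^{\alpha-1},y(s\mid B_\sigma)\rangle\le\frac{\langle u_\sigma^{\alpha-1},y(B_\sigma)\rangle}k\le\frac{\|u_\sigma\|_\alpha^{\alpha-1}(\Phi^+)^{1/\alpha}}k .$$
Take $\alpha$-th roots and use $(1-\beta)+\beta(1-\beta^l)=1-\beta^{l+1}$. □

**Proof of Lemma 6.2.** Fix a coordinate and put $Y=y(S)$. We may assume that $Y>0$ and $y(B_\emptyset)\le Y/8$. Order $S$, and give each $s\in S$ the weight $\delta_s$ equal to its marginal gain over its predecessors. The weights sum to $Y$. For every $B$, submodularity gives
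$$Y-y(B)\le\sum_{s\in S}\min\{\delta_s,\ y(s\mid B)\}.$$
Call $s$ *spoiled by $B$* if $y(s\mid B)<\delta_s/2$. If $y(B)\le Y/8$, the spoiled elements have total weight at most $Y/4$.

Discard the elements of weight zero. Choose a weighted median $\delta^*$, so that the *high* elements ($\delta_s\ge\delta^*$) and the *low* elements ($\delta_s\le\delta^*$) each have total weight at least $Y/2$.

Build a tree of sequences. The children of the empty sequence are the high elements not spoiled by $B_\emptyset$. A nonempty sequence $\sigma$ is a leaf if it has length $m$ or if $y(B_\sigma)>Y/8$. Otherwise, its children append the low elements not spoiled by $B_\sigma$. At every internal node, the appended elements have total weight at least $Y/4$. Therefore
$$\sum_{\text{leaves }(s_1,\dots,s_l)}\ \prod_{i=1}^l\frac{4\delta_{s_i}}Y\ge1.\tag{A.7}$$

For a leaf $\sigma=(s_1,\dots,s_l)$, the definition of $u_\sigma$ gives $u_\sigma\ge\frac12\prod_i\delta_{s_i}^{w_i}$. Here $w_1=\beta^{l-1}$ and $w_i=(1-\beta)\beta^{l-i}$ for $i\ge2$, and these exponents sum to one. For $i\ge2$ we have $lw_i\le l/\alpha\le1$ and $\delta_{s_1}\ge\delta_{s_i}$. Hence
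$$(2u_\sigma)^l\ge\prod_i\delta_{s_i}\cdot\prod_{i\ge2}(\delta_{s_1}/\delta_{s_i})^{1-lw_i}\ge\prod_i\delta_{s_i}.$$
Substituting in (A.7) yields $Y^\alpha\le\sum_{\text{leaves}}8^l\,u_\sigma^l\,Y^{\alpha-l}$. Every leaf of length less than $m$ has $Y<8y(B_\sigma)$, and the lemma follows. □

**Proof of Theorem 6.3.** Let $S$ maximize $\Phi$ subject to $|S|\le k$. For $1\le l\le m$, Hölder's inequality and Lemma 6.1 give
$$\sum_{\sigma\in S^l}\langle u_\sigma^l,y(B_\sigma)^{\alpha-l}\rangle\le k^l\,k^{-l(1-\beta^l)}\Phi^+=k^{l\beta^l}\Phi^+\le k^\theta\Phi^+ .$$
The last step holds because $(l+1)\beta^{l+1}\ge l\beta^l$ whenever $l+1\le\alpha$. For $\sigma$ of length $m$, (1) gives $\langle u_\sigma^m,y(S)^{\alpha-m}\rangle\le2\langle u_\sigma^m,y(B_\sigma)^{\alpha-m}\rangle$. Summing Lemma 6.2 over the coordinates now yields $\Phi(S)\le R\,\Phi^+$ with $R=8^\alpha(m+2)k^\theta$.

A seed adopts $I_1$ with probability at least $1/|\mathcal I|$, so $\mathrm{OPT}\ge1/|\mathcal I|$. By Hoeffding's inequality and a union bound over the $2^n$ seed sets, $\mathrm{poly}(n,|\mathcal I|)$ samples estimate every $f(S)$ within $\mathrm{OPT}/(4R)$ with probability at least $2/3$. The output then has adoption at least $\mathrm{OPT}/(2R)$. The algorithm makes $O(n^m)$ greedy calls, so it runs in polynomial time for fixed $\alpha$. □
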